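# The Exact Price of Reweighting in Decision-Aware Proximal Bridge Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware proximal learning steers a misspecified outcome bridge toward good treatment choices by changing the weights in its loss. The bridge with the best policy, however, need not minimize any weighted loss. We ask how much policy value is lost by using weighted fits only, and determine the worst case exactly at the population level. For convex classes of response surfaces with a free baseline, misspecification of the surface costs nothing: weighted fits can asymptotically match any member of the class for almost every individual. The whole loss comes from misspecification in the outcome proxy, and equals twice an expected total variation distance that does not involve the outcome. For weights that depend on treatment and covariates, this distance vanishes exactly when a treatment bridge lies in the span of the projected features. For weights that also depend on the treatment proxy, it suffices that the span reproduce the sign pattern of a treatment bridge. We compute the price in closed form in simple designs, and show that kernel weights can have almost maximal regret where other weights have almost none.

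## 1 Introduction

Individualized doses are often chosen with models that are simpler than the true dose-response relationship. Such a model must be wrong somewhere, and the training loss decides where. This has motivated methods that keep a squared loss but put more weight on the treatments that matter for the decision [22].

Garriga et al. [10] bring this approach to settings with hidden confounding. They weight a proximal bridge loss around a pilot policy, and bound regret by the weighted loss, an ill-posedness constant and a remainder. They also show that weights leave a well-specified population target unchanged. Any population benefit must therefore arise under misspecification.

Under misspecification, the natural benchmark is the best policy that the class can express, which direct policy optimization would target. We ask whether reweighting can reach it. Reweighting might miss it because the surface model is wrong, or because the bridge depends on the proxy in the wrong way. Under natural conditions on the class, the first obstacle can always be overcome, and the second has an exact price.

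Our contributions are: **(1)** we prove a sharp sandwich inequality for weighted least squares, and use it to compare weighted fits with an arbitrary member of the class, individual by individual; **(2)** we determine, for every proxy design satisfying our assumptions, the worst-case gap between the best weighted fit and the best policy in the class; **(3)** we give conditions under which this gap vanishes, showing that weights should depend on the treatment proxy, and we describe ways to search for such weights.

## 2 Related Work

**Decision-oriented reweighting.** Weighted prediction losses have been proposed for dose selection [10, 22] and for contextual optimization [13, 17]. Frauen et al. [9] show that the least-squares member of a restricted class of treatment-effect models can have a suboptimal policy, and respond by adding a policy-value term to the loss. The closest positive result is due to Zhao et al. [21]. They show that example weights can reproduce the optimizer of metrics that are suitable concave or fractional functions of expected losses. The value of an argmax policy does not in general have that form. Chen and Feng [7] prove a finite-sample limitation of arbitrary nonnegative weights in transfer classification.

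**Weighted least squares.** For finitely many observations, the set of weighted least-squares solutions has a classical polyhedral description [4, 11], related to the scalarization theorem of Arrow, Barankin and Blackwell [1]. We claim no novelty for the qualitative finite-dimensional form of our sandwich inequality. It is also known that a regression implies balancing weights [6], and that inverse-propensity weighting makes a regression with an intercept doubly robust [15].

**Proximal causal inference.** Causal effects can be identified through an outcome bridge [14] or a treatment bridge [8, 12]. Bennett et al. [3] use a debiasing function in the range of the bridge operator. Proposition 2(i) is a finite-feature counterpart of their condition.

**Research gap.** To our knowledge, no earlier work compares the best reweighted fit with the best dose policy of a misspecified class, with or without hidden confounding.

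## 3 Background and Problem Setting

### 3.1 Proximal inference

We observe $(Y,A,Z,W,X)$, with treatment $A\in\mathcal A=[c_-,c_+]$. The covariates $X$, treatment proxy $Z$ and outcome proxy $W$ take values in standard Borel spaces. A latent confounder $U$ satisfies $W\perp (A,Z)\mid U,X$. We call the law of $(U,X,A,Z,W)$ the *design*.

Write $\mathbb E_{a,x}$ for expectation given $A=a,X=x$, and $P_x$ for the law of $W$ given $X=x$. For a measure $Q$, write $Qu=\int u\,dQ$. Under the usual proximal conditions [10, 14], an outcome bridge $h_0$ satisfies

$$
\mathbb E\{Y-h_0(A,W,X)\mid A,Z,X\}=0,\qquad m_0(a,x):=\mathbb E\{Y(a)\mid X=x\}=P_xh_0(a,\cdot,x).
$$

Every bounded measurable $h_0$ arises on a given design, by setting $Y(a)=h_0(a,W,X)$.

**Assumption 1 (Regularity).** The treatment density $p(a\mid x)$ is positive, $h_0$ is bounded, and each $m_0(\cdot,x)$ is continuous. The laws of $W$ given $X$ and given $(A,Z,X)$ have jointly measurable densities with respect to one probability measure $\nu$.

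A *treatment bridge at $(a,x)$* is an integrable function $q(z)$ with $\mathbb E_{a,x}[q(Z)\mathbf 1\{W\in B\}]=P_x(B)$ for all $B$. This is the usual treatment bridge multiplied by $p(a\mid x)$. We do not assume that one exists.

### 3.2 Bridge classes, weights and regret

Let $\mu$ be the product of the uniform law on $\mathcal A$ and the law of $X$. Fix features $\psi(w,x)\in\mathbb R^k$, with $k\ge0$, centered so that $P_x\psi=0$. We consider

$$
\mathcal H=\{f(a,x)+\beta(a,x)^\top\psi(w,x):\ f\in\mathcal M,\ \beta\in L_2(\mu;\mathbb R^k)\}.
$$

These are all bridges that are affine in the features and whose response surface $f$ lies in $\mathcal M$. Put $\phi=(1,\psi)$ and $\bar\phi=\mathbb E[\phi\mid A,Z,X]$.

**Assumption 2 (Proxy features).** The features are bounded, and $\mathbb E_{a,x}[\bar\phi\bar\phi^\top]\succeq c_0I$ for some $c_0>0$ and all $(a,x)$.

**Assumption 3 (Surface class).** The class $\mathcal M\subset L_2(\mu)$ is nonempty, closed and convex. It is invariant under adding any square-integrable baseline $b(x)$. All curves $f(\cdot,x)$ lie in $\mathcal F+\mathcal C$, for a fixed finite-dimensional subspace $\mathcal F$ and compact subset $\mathcal C$ of $C(\mathcal A)$.

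The last condition covers polynomials, splines and Hölder balls in the dose, with no dimension restriction in $x$. Adding baselines to a class does not change its policies. We do not assume that $\mathcal M$ approximates $m_0$ anywhere.

For a measurable weight $\omega$, bounded above and away from zero, the bridge loss is

$$
\mathcal L_\omega(h)=\mathbb E\left[\frac{\omega(A,Z,X)}{(c_+-c_-)\,p(A\mid X)}\,\mathbb E\{Y-h(A,W,X)\mid A,Z,X\}^2\right].
$$

Let $\Omega_Z$ be the set of these weights, and $\Omega_0$ the subset that does not depend on $z$. The symbol $\bullet$ stands for either index. The weights of [10] are the members

$$
\omega(a,x)=1+\lambda K\big((\pi(x)-a)/\tau\big) \tag{1}
$$

of $\Omega_0$. We write $f_\omega$ for the surface of the minimizer of $\mathcal L_\omega$ over $\mathcal H$.

The outcome that a surface delivers at $x$, and its regret, are

$$
v_f(x)=\min\{m_0(a,x):a\in\operatorname{argmax}f(\cdot,x)\},\qquad
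\mathrm{Reg}(f)=\mathbb E\Big[\max_a m_0(a,X)-v_f(X)\Big].
$$

Thus ties are broken unfavorably.

### 3.3 Why might reweighting miss the best policy?

A surface can have the right maximizer while approximating $m_0$ badly. Even without confounding, no weight selects it if another member of the class is closer to $m_0$ everywhere. With confounding, the fit may also inherit a bias from the features. We measure their misspecification by

$$
\kappa=\sup_{a,x}\ \inf_{\beta\in\mathbb R^k}\ \operatorname{osc}_w\{h_0(a,w,x)-\beta^\top\psi(w,x)\},
$$

where $\operatorname{osc}$ is the supremum minus the infimum. For a fixed design and fixed features, the *price of reweighting* is

$$
\Pi_\bullet=\sup_{\mathcal M,\ h_0:\ \kappa\le1}\Big\{\inf_{\omega\in\Omega_\bullet}\mathrm{Reg}(f_\omega)-\inf_{f\in\mathcal M}\mathrm{Reg}(f)\Big\}.
$$

The supremum is subject to Assumptions 1 and 3. The weight may depend on the true outcome law, so a lower bound on $\Pi_\bullet$ applies to every rule for choosing weights, with any number of rounds.

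## 4 The Price of Reweighting

This section computes $\Pi_\bullet$ under Assumptions 1–3. The proofs are in Appendix A.

### 4.1 A sandwich inequality

Write $[s,t]$ for the interval with endpoints $s$ and $t$, in either order.

**Theorem 1 (Sandwich inequality).** Let $C$ be a closed convex subset of an $L_2$ space. Let $y\in L_2$, $g\in C$ and $\lambda\ge0$. There is a measurable $\zeta$ with values in $[0,1]$ such that the minimizer $f$ of $\int(1+\lambda\zeta)(f-y)^2$ over $C$ satisfies

$$
\int\operatorname{dist}\big(f,[g,y]\big)^2\le\frac{\|g-y\|_2^2}{4(1+\lambda)}.
$$

The constant is optimal for every $\lambda$.

The weight has a global part and a targeted part, as in (1). For large $\lambda$, it places the fit nearly between $g$ and the target.

The free baseline turns this into a statement about decisions. Shift $g$ so that it equals $m_0$ at its own recommended dose. Any curve lying between $g$ and $m_0$ passes through that point. It can reach this height only where $g$ is maximal or where $m_0$ is at least as high. Its recommendation is therefore no worse than that of $g$.

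### 4.2 From weighted bridge fits to weighted surface fits

Let $\Sigma_0$ be the positive constants, and $\Sigma_Z$ the measurable functions of $z$ bounded above and away from zero. We call their elements *profiles*. At each $(a,x)$, with $e_1=(1,0,\dots,0)^\top$, define

$$
G_\sigma=\mathbb E_{a,x}[\sigma\bar\phi\bar\phi^\top],\qquad
c_\sigma=\frac1{e_1^\top G_\sigma^{-1}e_1},\qquad
q_\sigma=\sigma\,\bar\phi^\top G_\sigma^{-1}e_1,
$$

$$
Q_\sigma(B)=\mathbb E_{a,x}[q_\sigma(Z)\mathbf 1\{W\in B\}].
$$

The signed measure $Q_\sigma$ satisfies $Q_\sigma\phi=e_1=P_x\phi$. It is the substitute for $P_x$ that the weighted fit implicitly uses.

**Proposition 1 (Reduction).** For $\omega\in\Omega_Z$, the fit $f_\omega$ exists and is the unique minimizer over $\mathcal M$ of

$$
\int c_\sigma\,(f-Q_\sigma h_0)^2\,d\mu,\qquad \sigma=\omega(a,\cdot,x).
$$

Multiplying $\sigma$ by a constant multiplies $c_\sigma$ by that constant and leaves $Q_\sigma$ unchanged. The scale of a weight therefore decides where the surface is fitted. Its shape in $z$ decides which surface is fitted.

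Let $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Define the *proxy defect*

$$
\delta_\bullet(a,x)=\inf\big\{\mathrm{TV}(P_x,Q):\ Q\in\operatorname{conv}\{Q_\sigma:\sigma\in\Sigma_\bullet\}\big\},
\qquad
\bar\delta_\bullet(x)=\sup_I\ \operatorname*{ess\,inf}_{a\in I}\delta_\bullet(a,x),
$$

where $I$ ranges over nondegenerate subintervals of $\mathcal A$. If the defect is continuous in the dose, then $\bar\delta_\bullet(x)=\max_a\delta_\bullet(a,x)$. The defect depends only on the features and the observable law of $(A,Z,W,X)$.

### 4.3 The exact price

**Theorem 2 (Individual guarantee).** For every $g\in\mathcal M$ there are weights $\omega_n\in\Omega_\bullet$ such that, for almost every $x$,

$$
\liminf_{n\to\infty}v_{f_{\omega_n}}(x)\ \ge\ v_g(x)-2\kappa\,\bar\delta_\bullet(x).
$$

Let $a_g$ be a maximizer of $g(\cdot,x)$ attaining $v_g(x)$. For almost every $x$ with $\kappa\bar\delta_\bullet(x)=0$, the same fits satisfy, at every dose $a$,

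$$
\limsup_n|f_{\omega_n}(a,x)-m_0(a,x)|\le\big|\{g(a,x)-g(a_g,x)\}-\{m_0(a,x)-m_0(a_g,x)\}\big|.
$$

Ordinary unconfounded regression is the case of trivial proxies, where $\kappa=0$. There, reweighting asymptotically matches any way of training the class, including direct policy optimization. It does so without trading one individual against another, and without losing accuracy in effects measured from the comparator's recommended dose.

**Theorem 3 (Exact price).** For every design and every choice of features satisfying the assumptions,

$$
\boxed{\ \Pi_\bullet=2\,\mathbb E\,\bar\delta_\bullet(X).\ }
$$

The supremum is unchanged if we require that $\mathcal M$ consist of all surfaces that are $L$-Lipschitz in the dose, for some $L$, and that $m_0\in\mathcal M$.

**Remark 1.** The price is the same whether the surface class is correct or arbitrarily wrong. Neither the size of $\mathcal M$ nor the weighted ill-posedness constant of [10] enters it.

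### 4.4 When is reweighting free?

**Proposition 2 (Vanishing defect).** Fix $(a,x)$.

1. $\delta_0(a,x)=0$ if and only if some treatment bridge has the form $\alpha^\top\bar\phi$.
2. $\delta_Z(a,x)=0$ if some treatment bridge has the form $s\cdot\alpha^\top\bar\phi$, with $s(z)\ge0$ integrable. This includes every nonnegative treatment bridge.
3. Suppose $Z$ is finite. For each set $S$ of $k+1$ support points with linearly independent $\bar\phi$, let $Q_S$ be the linear combination of the laws of $W$ given $(a,z,x)$, $z\in S$, with $Q_S\phi=e_1$. Then $\delta_Z(a,x)$ is the distance from $P_x$ to the polytope $\operatorname{conv}\{Q_S\}$.

We refer to these parts as (i)–(iii). Weights that ignore $Z$ need the projected features to span a treatment bridge. For weights that use $Z$, reproducing its signs is enough, subject to integrability. A positive treatment bridge also removes the need for linearity in the features.

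**Corollary 1 (Arbitrary dependence on the proxy).** Suppose some $q\in\Omega_Z$ is a treatment bridge at every $(a,x)$. Let $\mathcal H=\mathcal M+\mathcal N$, where $\mathcal N$ is any set of square-integrable bridges with zero surface. Then Theorem 2 holds for $\Omega_Z$ with $\kappa\bar\delta_Z$ replaced by zero, for any minimizers of the weighted losses.

## 5 Algorithms

The weights in Theorem 2 are built from the true outcome law. This section gives two ways to obtain the value guarantee from weights whose form does not involve it. The proofs are in Appendix B.

**Searching a fixed family.** Call $\Omega'\subset\Omega_\bullet$ *dense* if every $\omega\in\Omega_\bullet$ is an almost sure limit of members of $\Omega'$ that share positive upper and lower bounds. Positive rational simple functions on a countable generating algebra give a countable dense family.

**Proposition 3.** If $\Omega'$ is dense, then $\inf_{\omega\in\Omega'}\mathrm{Reg}(f_\omega)=\inf_{\omega\in\Omega_\bullet}\mathrm{Reg}(f_\omega)$.

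Selecting from such a family by policy value therefore pays only the price in Theorem 3.

**A self-weighted rule.** Let $\mathcal M=\{b(x)+\theta^\top\xi(a,x):b\in L_2,\ \theta\in\mathbb R^d\}$, with $\xi$ bounded and polynomial of bounded degree in $a$. Suppose $\sigma\in\Omega_Z$ satisfies $Q_\sigma=P_x$ at every $(a,x)$, as the bridge $q$ in Corollary 1 does. Define

$$
p_f(a\mid x)\propto e^{f(a,x)/\tau},\qquad \omega[f]=p_f\,\sigma/c_\sigma,
$$

where $p_f$ is a density with respect to the uniform law on $\mathcal A$.

**Proposition 4.** For each $\tau>0$, the map $f\mapsto f_{\omega[f]}$ has a fixed point $f^\tau$, and these can be chosen so that

$$
\liminf_{\tau\to0}\int p_{f^\tau}\,m_0\,d\mu\ \ge\ \sup_{g\in\mathcal M}\mathbb E\,v_g(X).
$$

This combines Proposition 1 with the known link between on-policy least squares and entropy-regularized policy gradients [16, 20]. It concerns the randomized policy $p_{f^\tau}$. It does not assert that iterating the map converges.

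## 6 Evaluation

The following evaluations are exact calculations, detailed in Appendix C.

**Two proxy designs.** Take no covariates, $\mathcal A=[-1,1]$, and $W=U$ uniform on a finite set. Let $p(a\mid u)=(1+\gamma au)/2$, with confounding strength $\gamma\in(0,1)$. The proxy $Z$ copies $U$ with probability $\rho\in(0,1]$, and is otherwise drawn uniformly, using independent randomness.

| Support of $U$ | Features | $\Pi_0$ | $\Pi_Z$ |
|---|---|---|---|
| $\{-1,1\}$ | none | $\gamma$ | $(\gamma-\rho)_+/(1-\gamma\rho)$ |
| $\{-1,0,1\}$, with $\gamma\le1/2$ | $\psi(w)=w$ | positive; $4\gamma^2/(9-6\gamma^2)$ at $\rho=1$ | $0$ |

In the first design, weighting by $Z$ has zero price exactly when the proxy is at least as strong as the confounding. In the second, it has zero price however weak the proxy is, although the treatment bridge changes sign for small $\rho$. Weights that ignore $Z$ pay a positive price even with perfect proxies.

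**Kernel weights.** The family (1) can fall far short of $\Omega_0$.

**Proposition 5.** Let $K$ be supported on $[-1,1]$ and bounded between positive constants there, as is the truncated Gaussian of [10]. For each $\varepsilon\in(0,1/2)$ there is an unconfounded problem, with $0\le m_0\le1$ and a linear class $\mathcal M$, in which $\inf_{\omega\in\Omega_0}\mathrm{Reg}(f_\omega)=0$, but every weight (1) has regret at least $1-2\varepsilon$. This holds for all $\lambda$, $\tau$ and $\pi$.

**Role of the assumptions.** Appendix C.3 shows that the guarantee can fail without convexity, without free baselines, or when the bridge class does not contain its own surfaces.

## 7 Conclusion

For convex surface classes with a free baseline, reweighting a bridge loss is as expressive as optimizing the policy directly, apart from a proxy defect. The worst-case cost of that defect is known exactly and does not depend on the outcome. Letting the weights depend on the treatment proxy can remove it.

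The results concern the unregularized population bridge loss. They do not cover kernelized moment criteria or the sampling cost of large weights, and they do not make the search for the best weights computationally easy.

## References

[1] K. Arrow, E. Barankin, D. Blackwell. Admissible points of convex sets. *Contributions to the Theory of Games II*, 1953.

[2] R. Aumann. Measurable utility and the measurable choice theorem. *La Décision*, CNRS, 1969.

[3] A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

[4] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.

[5] L. Berg. Three results in connection with inverse matrices. *Linear Algebra Appl.*, 1986.

[6] A. Chattopadhyay, J. Zubizarreta. On the implied weights of linear regression for causal inference. *Biometrika*, 2023.

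[7] A. Chen, Y. Feng. Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

[8] Y. Cui, H. Pu, X. Shi, W. Miao, E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

[9] D. Frauen, V. Melnychuk, J. Schweisthal, M. van der Schaar, S. Feuerriegel. Treatment effect estimation for optimal decision-making. *NeurIPS*, 2025.

[10] T. Garriga, A. Almodóvar, A. Brando, G. Sanz, E. Serrahima de Cambra, J. Parras. Decision-aware proximal bridge learning for optimal treatment selection. arXiv:2605.16989.

[11] M. Hanke, M. Neumann. The geometry of the set of scaled projections. *Linear Algebra Appl.*, 1993.

[12] N. Kallus, X. Mao, M. Uehara. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

[13] C. Lawless, A. Zhou. A note on task-aware loss via reweighing prediction loss by decision-regret. arXiv:2211.05116.

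[14] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[15] J. Robins, M. Sued, Q. Lei-Gomez, A. Rotnitzky. Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 2007.

[16] J. Schulman, X. Chen, P. Abbeel. Equivalence between policy gradients and soft Q-learning. arXiv:1704.06440.

[17] S. Shah, K. Wang, B. Wilder, A. Perrault, M. Tambe. Decision-focused learning without differentiable optimization: learning locally optimized decision losses. arXiv:2203.16067.

[18] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[19] M. Subrahmanyam. A property of simple least squares estimates. *Sankhyā B*, 1972.

[20] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

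[21] S. Zhao, M. Milani Fard, H. Narasimhan, M. Gupta. Metric-optimized example weights. *ICML*, 2019.

[22] H. Zou, B. Li, J. Han, S. Chen, X. Ding, P. Cui. Counterfactual prediction for outcome-oriented treatments. *ICML*, 2022.

## Appendix A. Proofs for the Price of Reweighting

We first prove the sandwich inequality and the reduction. Two lemmas then interpret the defect, and give the upper and lower bounds respectively. We drop the index $\bullet$.

### A.1 Population objects and notation

Norms on $\mathcal F$ are equivalent and $\mathcal C$ is compact. Hence curves in $\mathcal F+\mathcal C$ satisfy $\|f\|_\infty\le C(1+\|f\|_2)$. Every $L_2$-bounded sequence of such curves has a uniformly convergent subsequence. In particular, $\max_af(a,X)$ is square-integrable for $f\in\mathcal M$.

The function $v_f$ is measurable, because

$$
v_f(x)=\lim_n\min_a\Big[m_0(a,x)+n\big\{\max_{a'}f(a',x)-f(a,x)\big\}\Big].
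$$

Fix a list of profiles $\sigma_1=1,\sigma_2,\dots$. For $\Sigma_0$, use the positive rationals. For $\Sigma_Z$, use the positive rational simple functions on a countable generating algebra.

At each $(a,x)$, every profile is a limit of listed profiles in $L_1$ of the conditional law of $Z$. Since $\bar\phi$ is bounded, the corresponding matrices $G$ converge, the functions $q$ converge in $L_1$, and the measures $Q$ converge in total variation. Thus $\{Q_{\sigma_j}\}$ is dense in $\{Q_\sigma\}$.

It follows that $\delta$ is measurable. It is bounded because $q_1$ is bounded. Intervals with rational endpoints suffice in the definition of $\bar\delta$, so $\bar\delta$ is also bounded and measurable.

### A.2 Proof of Theorem 1

Put $u=g-y$. For $f\in C$, put $e=f-y$, and let $d$ be $e$ minus its pointwise projection onto $[0,u]$. Then $|d|=\operatorname{dist}(f,[g,y])$.

The functional $\int(e^2+\lambda d^2)$ is continuous, differentiable and strongly convex. Its minimizer $f$ over $C$ satisfies

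$$
\int(e+\lambda d)(f'-f)\ge0\qquad\text{for all }f'\in C. \tag{2}
$$

At this minimizer set $\zeta=d/e$, with $\zeta=0$ where $e=0$. Since $0\in[0,u]$, we have $0\le\zeta\le1$. Also $e+\lambda d=(1+\lambda\zeta)e$. So (2) says that $f$ is the weighted least-squares fit for the fixed weight $1+\lambda\zeta$.

Where $d\ne0$, both $e$ and $e-u$ have the sign of $d$ and magnitude at least $|d|$. Where $d=0$, we use $e(u-e)\le u^2/4$. In both cases,

$$
d(u-e)\le-d^2,\qquad e(u-e)\le u^2/4-d^2.
$$

Taking $f'=g$ in (2) gives $(1+\lambda)\int d^2\le\|u\|_2^2/4$.

For sharpness, use counting measure on two points. Let $y=0$, $g=(0,1)$ and $C=\{(\eta s,1-s):s\in\mathbb R\}$, with $\eta^2=1/(1+\lambda)$. If the first weight is $R\le1+\lambda$ times the second, the fit has $s=1/(1+R\eta^2)\ge1/2$. Its squared distance from $[g,y]$ at the first point is at least $\eta^2/4$. ∎

### A.3 Proof of Proposition 1

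Fix $(a,x)$ and write $\vartheta=(f,\beta)$. The loss is the $\mu$-integral of

$$
\mathbb E_{a,x}\big[\sigma\,\{\vartheta^\top\bar\phi-\mathbb E(h_0\mid A,Z,X)\}^2\big]
=(\vartheta-\vartheta_\sigma)^\top G_\sigma(\vartheta-\vartheta_\sigma)+\text{const},
$$

where $\vartheta_\sigma=G_\sigma^{-1}\mathbb E_{a,x}[\sigma\bar\phi h_0]$. The first coordinate of $\vartheta_\sigma$ is $y=Q_\sigma h_0$.

With $f$ fixed, the quadratic form is minimized at

$$
\vartheta=\vartheta_\sigma+c_\sigma(f-y)G_\sigma^{-1}e_1,
$$

where it equals $c_\sigma(f-y)^2$. By Assumptions 1 and 2, $G_\sigma$, $G_\sigma^{-1}$ and $\vartheta_\sigma$ are uniformly bounded. Hence the minimizing $\beta$ is square-integrable, and $c_\sigma$ is bounded above and away from zero. What remains is a Hilbert-space projection onto $\mathcal M$. ∎

### A.4 Two properties of the defect

**Lemma 1.** At every $(a,x)$, $\inf_j|Q_{\sigma_j}h_0-m_0|\le\kappa\delta$.

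*Proof.* Let $0\le u\le1$, and put $J=\{(P_x-Q_\sigma)u:\sigma\in\Sigma\}$. This set is an interval, because $\Sigma$ is convex and $Q_\sigma u$ is continuous along segments.

Every $Q$ in the convex hull has total mass one, so $\inf J\le(P_x-Q)u\le\mathrm{TV}(P_x,Q)$. Thus $\inf J\le\delta$. Replacing $u$ by $1-u$ gives $\sup J\ge-\delta$. Therefore $\operatorname{dist}(0,J)\le\delta$.

Each $P_x-Q_\sigma$ annihilates constants and $\psi$. Apply the bound to $h_0-\beta^\top\psi$, shifted and rescaled into $[0,1]$, and take the infimum over $\beta$. Density allows us to restrict to listed profiles. ∎

**Lemma 2.** There is a measurable $u(a,w,x)\in[0,1]$ such that, for $\mu$-almost every $(a,x)$,

$$
(P_x-Q_\sigma)\,u(a,\cdot,x)\ge\delta(a,x)\qquad\text{for all }\sigma\in\Sigma.
$$

*Proof.* Let $\mathcal U=\{u\in L_\infty(\nu):0\le u\le1\}$, a weak-star compact convex set. All the measures involved have densities in $L_1(\nu)$.

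For a separately continuous function that is affine in each variable, an infimum over a convex set and a maximum over a compact convex set can be exchanged [18]. Hence

$$
\delta=\inf_Q\max_{u\in\mathcal U}(P_x-Q)u=\max_{u\in\mathcal U}\inf_j(P_x-Q_{\sigma_j})u.
$$

Now give $\mathcal U$ the $L_2(\nu)$ metric, which makes it Polish. Each $(P_x-Q_{\sigma_j})u$ is measurable in $(a,x)$ and continuous in $u$. So the set of $(a,x,u)$ with $(P_x-Q_{\sigma_j})u\ge\delta(a,x)$ for all $j$ is product-measurable, with nonempty sections.

Such a subset of the product of a probability space and a Polish space has an almost everywhere measurable selection [2]. The selection is an element of $L_2(\mu;L_2(\nu))=L_2(\mu\otimes\nu)$, so it has a jointly measurable version with values in $[0,1]$. Density extends the inequality to all profiles. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Aligning the comparator.** Put $\Delta=\kappa\bar\delta$ and $\ell=v_g-\Delta$. Add a baseline to $g$ so that $\max_ag(a,x)=\ell(x)$. The baseline is square-integrable by A.1, and $v_g$ is unchanged.

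**Choosing the weights.** Let $j_n(a,x)$ be the least index minimizing $|Q_{\sigma_j}h_0-m_0|$ over $j\le n$. Put $y_n=Q_{\sigma_{j_n}}h_0$. The $y_n$ are uniformly bounded, since $j=1$ is always available. By Lemma 1,

$$
\lim_n|y_n-m_0|\le\kappa\delta. \tag{3}
$$

Apply Theorem 1 to $\mathcal M$, $y_n$ and $g$ with $\lambda=2^n$, obtaining $\zeta_n$ and $f_n$. Set

$$
\omega_n=(1+2^n\zeta_n)\,\sigma_{j_n}/c_{\sigma_{j_n}}.
$$

Only finitely many profiles occur in $\omega_n$, so $\omega_n\in\Omega$. Proposition 1 gives $f_{\omega_n}=f_n$.

**Passing to the limit.** Let $D_n=\operatorname{dist}(f_n,[g,y_n])$. Theorem 1 gives $\sum_n\int D_n^2\,d\mu<\infty$. Fix an $x$ with $\sum_n\int D_n(a,x)^2\,da<\infty$, as holds almost surely, and suppress it from the notation.

Then $D_n(a)\to0$ for almost every $a$, and the curves $f_n$ are bounded in $L_2$. By A.1, every subsequence has a uniformly convergent subsequence. Let $f$ be any such limit. By (3), for almost every $a$,

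$$
\min\{g,m_0-\kappa\delta\}\le f\le\max\{g,m_0+\kappa\delta\}.
$$

For every $\varepsilon>0$, every nondegenerate interval contains a set of positive measure on which $\delta\le\bar\delta+\varepsilon$. Since $f$, $g$ and $m_0$ are continuous, it follows that at every dose

$$
\min\{g,m_0-\Delta\}\le f\le\max\{g,m_0+\Delta\}. \tag{4}
$$

**Comparing decisions.** At $a_g$ we have $g=m_0-\Delta=\ell$, so $f(a_g)\ge\ell$. Let $a'$ maximize $f$. By (4), either $g(a')\ge\ell$ or $m_0(a')+\Delta\ge\ell$.

In the first case $a'$ maximizes $g$, so $m_0(a')\ge v_g$. In the second case $m_0(a')\ge v_g-2\Delta$.

Under uniform convergence, maximizers of $f_n$ accumulate only at maximizers of $f$. Applying this along a subsequence that attains $\liminf_n v_{f_n}$ proves the first claim. If $\Delta=0$, then (4) gives $|f-m_0|\le|g-m_0|$, where $g(a_g)=m_0(a_g)$. This is the second claim. ∎

*Proof of Corollary 1.* Take $\omega=t(a,x)\,q$ with $t\in\Omega_0$, and $h=f+h'$ with $h'\in\mathcal N$. Put $R=\mathbb E[h'-h_0+m_0\mid A,Z,X]$. The treatment-bridge property gives $\mathbb E_{a,x}q=1$ and $\mathbb E_{a,x}[qR]=0$. Hence

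$$
\mathcal L_\omega(h)=\int t\,(f-m_0)^2\,d\mu+\int t\,\mathbb E_{a,x}[qR^2]\,d\mu.
$$

The second term does not involve $f$. The preceding proof now applies with $y_n=m_0$, $\Delta=0$ and $t=1+2^n\zeta_n$. ∎

### A.6 Proof of Theorem 3

Theorem 2 and Fatou's lemma give $\Pi\le2\mathbb E\bar\delta(X)$. The lower bound uses a comparison principle.

**Lemma 3.** Let $f$ minimize $\int c\,(f-y)^2\,da$ over the $L$-Lipschitz functions on $\mathcal A$, where $c>0$ and $y$ are bounded. Let $V$ be $L$-Lipschitz. If $y\ge V$ almost everywhere on $\{V>f\}$, then $f\ge V$ everywhere. The same holds with all inequalities reversed.

*Proof.* The function $\max\{f,V\}$ is $L$-Lipschitz. It is strictly closer to $y$ than $f$ almost everywhere on $\{V>f\}$, and equals $f$ elsewhere. That relatively open set is therefore null, hence empty. The reverse statement is symmetric. ∎

**The instance.** Enumerate the nondegenerate subintervals of $\mathcal A$ with rational endpoints as $I_1,I_2,\dots$. Fix $N$ and $\varepsilon\in(0,1)$, and put

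$$
t(x)=\max_{i\le N}\operatorname*{ess\,inf}_{a\in I_i}\delta(a,x).
$$

Choose $r>0$ with $6r<\min_{i\le N}|I_i|$, and $L>0$ with $Lr\ge2\sup\delta$. Let $\mathcal M$ be all surfaces in $L_2(\mu)$ that are $L$-Lipschitz in the dose. This class satisfies Assumption 3 by the Arzelà–Ascoli theorem.

Inside the first $I_i$ attaining $t(x)$, place

$$
I_+=[a_0-r,a_0+r],\qquad I_-=[a_0+3r,a_0+5r],
$$

with $a_0$ depending only on $i$. With $u$ from Lemma 2, define

$$
m_0=(2-\varepsilon)\,t\,(1-|a-a_0|/r)_+,\qquad
h_0=m_0+(\mathbf 1_{I_+}-\mathbf 1_{I_-})(a)\,\{u-P_xu\}.
$$

Then $P_xh_0=m_0$, $\kappa\le1$ and $m_0\in\mathcal M$. The best regret in the class is zero.

**Every weight misses the peak.** Take any $\omega\in\Omega$, and let $y=Q_\sigma h_0$ be its target in Proposition 1. For almost every $x$, Lemma 2 gives, almost everywhere in $a$,

$$
y\le(1-\varepsilon)t\ \text{ on }I_+,\qquad y\ge t\ \text{ on }I_-,\qquad y=0\ \text{ elsewhere}. \tag{5}
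$$

For almost every $x$, the curve $f=f_\omega(\cdot,x)$ solves the one-dimensional problem in Lemma 3. Otherwise, some member of a countable dense set of $L$-Lipschitz curves would improve on it for a set of $x$ of positive probability. Substituting that curve on this set would lower the loss.

Fix such an $x$ with $t>0$. Suppose that $f$ attains its maximum $F$ in $I_+$.

First, we claim that $F\le(1-\varepsilon)t$. If not, choose $0<\eta<2Lr$ with $F-\eta\ge(1-\varepsilon)t$, and set

$$
V(a)=F-\eta+L\operatorname{dist}(a,I_+).
$$

On $I_-$ we have $V>F\ge f$. Off $I_-$, (5) gives $y\le V$. Lemma 3 yields $f\le V$, which fails at the maximizer in $I_+$. This proves the claim.

Next, put $a_1=a_0+4r$ and

$$
V(a)=\min\big\{f(a_0+r)+L(a-a_0-r),\ (t-L|a-a_1|)_+\big\}.
$$

For $a\le a_0+r$, the Lipschitz property gives $V\le f$. For $a>a_0+r$, (5) gives $y\ge V$, because the second entry is at most $t$ and vanishes off $I_-$. Lemma 3 yields $f\ge V$. Since $f(a_0+r)\ge F-2Lr$,

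$$
f(a_1)\ge\min\{F+Lr,\ t\}>F,
$$

a contradiction.

All maximizers of $f$ therefore lie outside $I_+$, where $m_0=0$. So $\mathrm{Reg}(f_\omega)=(2-\varepsilon)\,\mathbb E\,t(X)$ for every $\omega\in\Omega$. Finally, let $N\to\infty$, so that $t\uparrow\bar\delta$, and let $\varepsilon\to0$. ∎

### A.7 Proof of Proposition 2

Any treatment bridge satisfies $\mathbb E_{a,x}[q\bar\phi]=P_x\phi=e_1$.

(i) We have $\delta_0=\mathrm{TV}(P_x,Q_1)$. If this vanishes, $q_1$ is a treatment bridge of the stated form. Conversely, if $\alpha^\top\bar\phi$ is a treatment bridge, then $G_1\alpha=e_1$, so it equals $q_1$.

(ii) Given $\eta\in(0,1)$, choose $N$ with $\mathbb E_{a,x}(s-N)_+\le\eta$. Put $\sigma=\min\{s,N\}+\eta$. Then $\mathbb E_{a,x}|\sigma-s|\le2\eta$, so

$$
\epsilon:=e_1-G_\sigma\alpha=\mathbb E_{a,x}[(s-\sigma)\bar\phi\bar\phi^\top]\,\alpha=O(\eta).
$$

We have $q_\sigma-\sigma\alpha^\top\bar\phi=\sigma\bar\phi^\top G_\sigma^{-1}\epsilon$ and $G_\sigma\succeq c_0\eta I$. By Cauchy–Schwarz,

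$$
\mathbb E_{a,x}|q_\sigma-\sigma\alpha^\top\bar\phi|\le(\mathbb E_{a,x}\sigma)^{1/2}(\epsilon^\top G_\sigma^{-1}\epsilon)^{1/2}=O(\sqrt\eta).
$$

As $\eta\to0$, $q_\sigma$ converges in $L_1$ to the treatment bridge. Hence $Q_\sigma\to P_x$ in total variation.

(iii) We use Jacobi's formula, a consequence of Cramer's rule and the Cauchy–Binet identity [4, 5, 19]. It writes the weighted least-squares solution as the average of the interpolating solutions on the sets $S$, with coefficients proportional to

$$
\det\big(\bar\phi(z):z\in S\big)^2\prod_{z\in S}\sigma(z)\,p(z\mid a,x).
$$

These coefficients do not depend on the response, so $Q_\sigma\in\operatorname{conv}\{Q_S\}$. Conversely, $\sigma=\mathbf 1_S+\eta$ gives $Q_\sigma\to Q_S$ as $\eta\to0$. ∎

## Appendix B. Proofs for the Algorithms

*Proof of Proposition 3.* Let $\omega_n\to\omega$ as in the definition of density. Write $(c_n,y_n,f_n)$ and $(c,y,f)$ for the weights, targets and fits of Proposition 1. By dominated convergence, $c_n\to c$ and $y_n\to y$ boundedly and $\mu$-almost everywhere. Moreover $c_n\ge c_*$ for some $c_*>0$.

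Adding the first-order conditions for $f_n$ and $f$, and applying Cauchy–Schwarz, gives

$$
c_*\|f_n-f\|_2\le\|c(f-y)-c_n(f-y_n)\|_2\to0.
$$

Along a subsequence, the curves converge in $L_2$ for almost every $x$, hence uniformly by A.1. Thus $\liminf_nv_{f_n}\ge v_f$ almost surely along this subsequence. Fatou's lemma gives $\inf_n\mathrm{Reg}(f_n)\le\mathrm{Reg}(f)$. ∎

*Proof of Proposition 4.* Discard the directions $\theta$ for which $\theta^\top\xi$ is almost surely constant in $a$. This leaves $\mathcal M$ unchanged. The density $p_f=p_\theta$ does not depend on the baseline, and is bounded above and away from zero. By Proposition 1, $f_{\omega[f]}$ is the projection of $m_0$ onto $\mathcal M$ in $L_2(p_\theta\,d\mu)$.

Define

$$
J(\theta)=\int p_\theta\,(m_0-\tau\log p_\theta)\,d\mu.
$$

Suppose $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to\bar\theta$. With positive probability, $\bar\theta^\top\xi(\cdot,X)$ is a nonconstant polynomial. On that event, $p_{\theta_n}$ concentrates near its finitely many maximizers, so the relative entropy of $p_{\theta_n}$ diverges. Relative entropy is nonnegative, so Fatou's lemma gives $J(\theta_n)\to-\infty$.

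Hence $J$ has a maximizer $\theta_\tau$. Differentiating,

$$
0=\tau\nabla J(\theta_\tau)=\mathbb E\,\mathrm{Cov}_{p_{\theta_\tau}(\cdot\mid X)}\big(\xi,\ m_0-\theta_\tau^\top\xi\big).
$$

Let $b(x)$ be the mean of $m_0-\theta_\tau^\top\xi$ under $p_{\theta_\tau}(\cdot\mid x)$. Then $f^\tau=b+\theta_\tau^\top\xi$ satisfies the normal equations of the projection, so it is a fixed point.

Finally, take $g=b'+\theta^\top\xi\in\mathcal M$. The density $p^{(n)}\propto e^{n\theta^\top\xi}$ does not depend on $\tau$, and

$$
\int p_{\theta_\tau}m_0\,d\mu\ \ge\ J(\theta_\tau)\ \ge\ J(n\tau\theta)=\int p^{(n)}m_0\,d\mu-\tau\int p^{(n)}\log p^{(n)}\,d\mu.
$$

Let $\tau\to0$ and then $n\to\infty$. Since $p^{(n)}$ concentrates near the maximizers of $g$, the lower limit is at least $\mathbb E\,v_g(X)$. ∎

## Appendix C. Details of the Examples

### C.1 The two proxy designs

Put $t=\gamma a$. By symmetry, assume $t\ge0$.

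**Two states.** With no features, the $Q_\sigma$ are the mixtures of the two laws of $W$ given $(a,z)$. Their means are $(t+\rho z)/(1+\rho tz)$, and $Q_1$ has mean $t$. On $\{-1,1\}$, total variation is half the difference of means. Thus

$$
\delta_0=\frac t2,\qquad\delta_Z=\frac{(t-\rho)_+}{2(1-\rho t)}.
$$

Both are continuous and largest at $t=\gamma$.

**Three states.** Here $p(z\mid a)=(1+\rho tz)/3$. The law of $W$ given $(a,z)$ mixes the point mass at $z$, with coefficient $\alpha_z=\rho(1+tz)/(1+\rho tz)$, and the law of $W$ given $a$. Hence

$$
\bar\psi(z):=\mathbb E[W\mid a,z]=2t/3+\alpha_z(z-2t/3).
$$

For $t\le1/2$ this is strictly increasing in $z$, since $\alpha_0=\rho$ and $\alpha_{-1}\ge\rho/2$. Assumption 2 follows by compactness.

A treatment bridge is

$$
q(z)=\frac1\rho\Big\{\frac1{1+tz}-\frac{1-\rho}3\sum_u\frac1{1+tu}\Big\}.
$$

It is monotone in $z$, so some affine function of $\bar\psi$ has the same sign as $q$ wherever $q\ne0$. Proposition 2(ii) gives $\delta_Z=0$.

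For $\delta_0$, let $\chi(w)=3w^2-2$. It has mean zero both marginally and given $a$, and $\bar\chi(z):=\mathbb E[\chi(W)\mid a,z]=\alpha_z\chi(z)$. The difference between $Q_1$ and the uniform law annihilates $1$ and $w$, so $\delta_0=|Q_1\chi|/3$. Moreover,

$$
Q_1\chi=-\frac{2t}3\,\frac{\mathrm{Cov}(\bar\psi,\bar\chi\mid a)}{\mathrm{Var}(\bar\psi\mid a)},\qquad
\mathrm{Cov}(\bar\psi,\bar\chi\mid a)=\frac{\rho^2}3\sum_z\frac{(1+tz)^2}{1+\rho tz}\Big(z-\frac{2t}3\Big)\chi(z).
$$

The fraction inside the sum is at least $1+t$ at $z=1$ and at most $1-t$ at $z=-1$. The sum is therefore at least $2t$, and $\delta_0>0$ for $t>0$.

At $\rho=1$, the covariance is $2t/3$ and the variance is $2/3-4t^2/9$. This gives $\delta_0=2t^2/(9-6t^2)$.

### C.2 Proof of Proposition 5

Take trivial proxies, $k=0$, and $A$ uniform on $[0,1]$ independently of $X$. Let $X\in\{1,2,3\}$ have probabilities $(\varepsilon,\varepsilon,1-2\varepsilon)$. Set $m_0(a,x)=a\,s_x$ with $s=(1/3,1,1)$. Let $\mathcal M=\{b(x)+a\,\theta^\top\xi_x\}$, where

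$$
\xi_1=(1,0),\qquad\xi_2=(0,1),\qquad\xi_3=\eta(2,-1),\qquad\eta>0.
$$

The choice $\theta=(1,1)$ has zero regret. Since $\kappa=0$, Theorem 2 gives $\inf_{\Omega_0}\mathrm{Reg}(f_\omega)=0$.

A weighted fit minimizes $\sum_xP(X=x)\,V_x\,(\theta^\top\xi_x-s_x)^2$, where $V_x=\min_b\int\omega(a,x)(a-b)^2\,da$. For the weights (1), with $r=\min\{\tau,1\}$,

$$
\frac{1+\lambda K_{\min}r^3}{12}\le V_x\le\frac{1+2\lambda K_{\max}r^3}3.
$$

The lower bound holds because the kernel window meets $[0,1]$ in an interval of length at least $r$. The upper bound follows by taking $b=\pi(x)$. All ratios $V_x/V_{x'}$ are therefore at most $8K_{\max}/K_{\min}$.

Comparison with $\theta=(1/3,1)$ shows that the third residual of the fit has magnitude at most $1+\eta/3$. The normal equations then give $\theta=(1/3,1)+O(\eta)$, uniformly in $(\lambda,\tau,\pi)$. For small $\eta$, we get $\theta^\top\xi_3<0$. The third group receives dose $0$ and loses $1$. ∎

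### C.3 The structural assumptions

In each example, $A$ is uniform on $[0,1]$ and independent of $(U,X,Z,W)$, and the class contains an optimal policy. The first two examples have trivial proxies.

**Without convexity.** Let $m_0=a$ and $\mathcal M=\{b+10a\}\cup\{b-a\}$. After optimizing $b$, the two losses are in ratio $81:4$ for every weight. The fit always recommends dose $0$.

**Without free baselines.** Let $X$ be uniform on $\{1,2\}$, with

$$
m_0(a,1)=a-2,\qquad m_0(a,2)=a+1,
$$

$$
f(a,1)=\alpha+\theta_1(a+1),\qquad f(a,2)=\alpha+\theta_2(a-2).
$$

The regressor of $\theta_x$ has constant sign in group $x$, so its normal equation forces the residual to vanish at some dose in that group. If both slopes were positive, this would give $\alpha<-1$ and $\alpha>1$. Every weighted fit therefore has regret at least $1/2$.

**Without its own surfaces.** Let $Z=W=U$ be uniform on $\{-1,1\}$, so that $q=1$ is a treatment bridge. Let $\mathcal H=\{b+\theta a(1+3w)\}$, whose surfaces are $b+\theta a$. Set $h_0(a,1)=-a$ and $h_0(a,-1)=2a$, so that $m_0=a/2$.

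The bridge $h_0$ is a strictly decreasing function of the regressor $a(1+3w)$. Their covariance is therefore negative under every weight, and every weighted fit recommends the worst dose.
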